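\documentclass[pre,preprint,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fa}{\mathsf{f}}
\newcommand{\sw}{\mathsf{s}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Logarithmic growth of the least timing error\\
in noisy multilayer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the time of a brief stimulus can be recovered from layer $m$ of a feedforward network with $N$ neurons per layer. Each neuron receives independent white noise of magnitude $\beta\le1$, and the stimulus time is unknown in $[0,2m]$. We consider smooth autonomous networks with bounded total coupling and bounded moments of activity, a class that contains the FitzHugh-Nagumo multilayers of Hasegawa [cond-mat/0308043]. Every decoder that sees the whole voltage history of the layer has worst-case mean-square error at least $c\beta^2(\log m)/N$. For $N\ge C\beta^2\log m$ and a sufficiently strong input pulse, this bound is attained up to a constant factor by a designed network that repeats one fixed layer of six cell types behind an input layer. The network turns the stimulus into a burst whose phase is reflected between two fronts of different speeds, and the time is read from an average over the burst. The depth through which timing can be preserved is therefore exponential in $N$. For the propagation of single spikes, at leading order in the noise, it is at most proportional to $N$.
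\end{abstract}

\maketitle

\section{INTRODUCTION}

A temporal code is useful only if the time of an event can be passed through many noisy synaptic stages. Whether feedforward networks can do this, or can instead pass firing rates, has long been debated \cite{Abeles,Shadlen,Litvak}. The standard mechanism for timing is the synfire chain, in which each layer emits one volley of spikes \cite{Abeles}. A neuron with many inputs can fire with less jitter than its inputs have \cite{Marsalek}, and the spread of spikes within a volley can settle at a small value \cite{Diesmann}. The time of the volley as a whole is another matter. Each layer adds an error of its own, so that the variance from trial to trial accumulates along the chain \cite{Obeid}.

Hasegawa \cite{Hasegawa} studied this variability in multilayers of FitzHugh-Nagumo (FN) neurons with all-to-all and one-to-one couplings. He calculated the root-mean-square jitter $\sigma_{Om}$ of the firing times in layer $m$ and their spatial correlation $s_{Om}$, using a moment closure that drops correlations between nonadjacent layers. He concluded that both converge, as $m\to\infty$, to values fixed by the architecture. If so, a network of fixed width would keep time through any number of layers. This raises two questions. Can any noisy multilayer do so? If not, how slowly can its error grow?

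Neighboring subjects give partial answers. In linear chains of noisy followers the error variance is of order $m^{1/2}$ for uniform one-way coupling, and $m^{1/4}$ has been reported for optimized gains \cite{Lin}; see also Ref.~\cite{Bamieh}. Digital messages can be relayed reliably over arbitrarily many noisy links \cite{Ling}, but those relays share a clock, which is the resource at issue here. For one-dimensional particle systems, entropy estimates show that the state at late times is almost invariant under time shifts \cite{Mountford,RV,Ramirez}. We know of no result that identifies the least timing error of a nonlinear chain.

We show that, for smooth autonomous networks with bounded couplings and activity, the least mean-square error is of order
\[
\beta^2\,\frac{\log m}{N}\qquad\text{when } N\ge C\beta^2\log m .
\]
The lower bound holds for every $N$. It needs no weak-noise expansion, and it allows inhibition, recurrence within layers, different parameters in each layer, and noiseless recovery variables with any time constants. The upper bound is attained by copies of one layer, whose cell types, coupling functions and time constants do not depend on $m$ or $N$. That layer is designed for the purpose and is not made of FN neurons.

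Section II describes the model, states the results and proves the lower bound. Section III constructs the optimal network. Section IV compares it with single-spike propagation and returns to the fixed point of Ref.~\cite{Hasegawa}. Three random-walk estimates are derived in the Appendix.

\section{Layered networks of noisy neurons}

\subsection{Adopted model}

Layer $k$ has voltages $x_k=(x_{kj})_{j\le N}$ and finitely many recovery variables $y_k=(y_{kl})$. For $t\ge0$ they obey
\begin{align}
dx_{kj}&=b_{kj}\,dt+\beta\,dW_{kj},\label{x}\\
b_{kj}&=F_{kj}(x_{kj})+I_{kj}(x_k,y_k,x_{k-1})+\delta_{k1}H_j(t-\theta),\\
\lambda_{kl}\,\dot y_{kl}&=g_{kl}(x_k,y_{kl}).\label{y}
\end{align}
The $W_{kj}$ are independent Brownian motions, $0<\beta\le1$, the $\lambda_{kl}>0$ are arbitrary, and $I_{1j}$ has no third argument. The stimulus arrives at time $\theta\ge0$. The initial state and the profiles $H_j$ may be random. They are independent of the $W_{kj}$, and their joint law does not depend on $\theta$.

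Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We assume the following, with one constant $L$ for all indices and times.

\begin{itemize}
\item[(H1)] $F_{kj}$ is a polynomial of degree at most three with coefficients bounded by $L$. The function $I_{kj}$ is $C^2$, the sum of $\sup|\partial I_{kj}|$ over all its arguments is at most $L$, and $\sum_i\sup|\partial^2I_{kj}/\partial x_{k-1,i}^2|\le L$.
\item[(H2)] $g_{kl}$ is $C^1$, with $\partial g_{kl}/\partial y_{kl}\le-1$ and $\sum_i\sup|\partial g_{kl}/\partial x_{ki}|\le L$.
\item[(H3)] $H_j$ is locally absolutely continuous, and $\|H_j(t)\|_6+\|H_j'(t)\|_6\le Le^{-|t|/L}$.
\item[(H4)] For every $\theta$ the solution exists for all time, and along it $\|x_{kj}\|_6,\|b_{kj}\|_6,\|g_{kl}\|_6\le L$.
\end{itemize}

The network of Ref.~\cite{Hasegawa}, started at rest, satisfies these conditions for all coupling strengths, with $L$ independent of $N$ and $m$. There $I_{kj}$ is $-cy_{kj}$ plus normalized sums of sigmoids, $\dot y=bx-dy+e$ with $b,c,d>0$, and $H_j$ is an alpha function with a Gaussian time jitter. Conditions (H1)--(H3) are immediate. Since the synaptic currents are bounded and $F$ has a negative cubic coefficient, the drift of $V=x^2+(c/b)y^2$ is at most a constant minus a positive multiple of $V$. It\^o's formula for powers of $V$ then gives (H4).

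From now on $c$ and $C$ denote positive constants that do not depend on $m$, $N$, $\beta$ or $\theta$.

\subsection{Bounds on the timing error}

Let $P_m^\theta$ be the law of the entire path $(x_m(t))_{t\ge0}$. A \emph{decoder} $\hat\theta$ is any measurable function of this path. The timing error of layer $m$ is
\[
\mathcal R_m=\inf_{\hat\theta}\ \sup_{0\le\theta\le2m}\E(\hat\theta-\theta)^2 .
\]
We write $\mathrm{KL}$ for relative entropy.

\begin{theorem}\label{lower}
Assume (H1)--(H4). For $m\ge4$, $\theta\ge m$ and $0\le\delta\le\frac12\log(m-1)$,
\begin{equation}\label{KL}
\mathrm{KL}\big(P_m^{\theta+\delta}\,\|\,P_m^\theta\big)\le\frac{CN\delta^2}{\beta^2\log m}.
\end{equation}
Consequently $\mathcal R_m\ge c\beta^2(\log m)/N$. The constants depend only on $L$.
\end{theorem}

\begin{corollary}
Assume (H1)--(H4), and fix $N$ and $\beta$. Let $P_m^\varnothing$ be the law of layer $m$ without a stimulus. Then the total variation distance between $P_m^\theta$ and $P_m^\varnothing$ tends to zero as $m\to\infty$, uniformly in $\theta\ge m$.
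\end{corollary}

\begin{theorem}\label{upper}
Fix a deterministic pulse $H\ge0$ that satisfies (H3), vanishes for $t<0$, and has $\int_0^{1/100}H\,dt\ge1$. There is a layer of six equally large populations, whose equations involve only fixed functions of population means and recovery variables, with the following property. The network made of an input layer driven by $H$ and $m-1$ copies of this layer satisfies (H1)--(H4) with $L\le C$, and
\[
\mathcal R_m\le C\beta^2\,\frac{\log m}{N}
\]
whenever $m\ge4$, $N$ is a multiple of six, and $N\ge C\beta^2\log m$.
\end{theorem}

An alpha function of sufficiently large amplitude is an admissible pulse.

\subsection{Proof of Theorem \ref{lower}}

We run the network with the stimulus at $\theta+\delta$ and deform time near the stimulus. The logarithmic profile is that of the Mermin--Wagner argument in its entropy form \cite{MW,FP}, applied in the plane of depth and time. Slow changes of time were used in Refs.~\cite{Mountford,RV,Ramirez}. Here the deformed path has a singular law, because its quadratic variation is wrong and it violates Eq.~(\ref{y}). We therefore have to correct it.

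\subsubsection{Deformation of time}

Put $\psi_k(t)=t+u_k(t)$, where $u_0=u_1$ and
\[
u_k(t)=\delta\left[1-\frac{\log(k+|t-\theta|)}{\log(m-1)}\right]_+\qquad(k\ge1).
\]
Then $u_k(0)=0$, $|u_k'|\le\frac12$, $0\le u_{k-1}-u_k\le\frac12$ and $u_{m-1}=u_m=0$. On $[t-1,t]$ we have $|u_k'|+u_{k-1}-u_k\le Ce_k(t)$, where
\begin{equation}\label{energy}
e_k(t)=\frac{\delta\,\mathbf 1\{k+|t-\theta|\le m+1\}}{(k+|t-\theta|)\log m},
\qquad
\sum_k\int e_k^2\,dt\le\frac{C\delta^2}{\log m}.
\end{equation}

Let $\hat x_k=x_k\circ\psi_k$ and $\hat y_k=y_k\circ\psi_k$. The relations $W_{kj}(\psi_k(t))=\int_0^t\sqrt{\psi_k'}\,dB_{kj}$ define independent Brownian motions $B_{kj}$. Omitting the index $j$, we have
\[
d\hat x_k=\big[F_k(\hat x_k)+I_k(\hat x_k,\hat y_k,\hat x_{k-1})+\delta_{k1}H(\psi_1-\theta-\delta)\big]dt+\beta\,dB_k+dM_k,
\]
where $M_k=0$ for $t\le0$, $\Delta_1=0$, and
\begin{align*}
dM_k&=u_k'\,(b_k\circ\psi_k)\,dt+\beta\big(\sqrt{\psi_k'}-1\big)dB_k-\Delta_k\,dt,\\
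\Delta_k&=I_k(\hat x_k,\hat y_k,x_{k-1}\circ\psi_{k-1})-I_k(\hat x_k,\hat y_k,x_{k-1}\circ\psi_k).
\end{align*}
We claim that
\begin{equation}\label{M}
\|M_{kj}(t)-M_{kj}(r)\|_6\le Ce_k(t)\qquad(t-1\le r\le t).
\end{equation}
For the first two terms of $dM_k$ this follows from (H4) and Gaussian moments.

For $\Delta_k(s)$, freeze the first two arguments of $I_k$ and apply It\^o's formula to the third, over the physical times $w\in[\psi_k(s),\psi_{k-1}(s)]$. By (H1) and (H4), the $dw$ terms have norm at most $Ce_k(t)$. After integration over $s\in[r,t]$, the stochastic Fubini theorem turns the remaining terms into
\[
\beta\sum_i\int\left[\int_r^t\mathbf 1\{\psi_k(s)\le w\le\psi_{k-1}(s)\}\,
\frac{\partial I_k}{\partial x_{k-1,i}}\big(\hat x_k(s),\hat y_k(s),x_{k-1}(w)\big)\,ds\right]dW_{k-1,i}(w).
\]
The bracket is adapted, because $\psi_k(s)\le w$. It is bounded by $Ce_k(t)\sup|\partial I_k/\partial x_{k-1,i}|$ and vanishes outside a $w$ interval of length two. The Burkholder--Davis--Gundy inequality and (H1) give Eq.~(\ref{M}).

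\subsubsection{Correction of the deformed path}

Define
\[
z_k(t)=\int_{t-1}^t[M_k(t)-M_k(r)]\,dr,\qquad \tilde x_k=\hat x_k-z_k .
\]
Then $\|z_{kj}(t)\|_6\le Ce_k(t)$ and $dz_k=dM_k-[M_k(t)-M_k(t-1)]\,dt$. Since $M_m=0$, we have $\tilde x_m=x_m$.

Let $\tilde y_k$ solve Eq.~(\ref{y}) driven by $\tilde x_k$, from the original initial value. By (H2), almost everywhere,
\[
\lambda_{kl}\frac{d}{dt}|\hat y_{kl}-\tilde y_{kl}|\le-|\hat y_{kl}-\tilde y_{kl}|+|u_k'|\,|g_{kl}(\hat x_k,\hat y_{kl})|+\sum_i\sup\Big|\frac{\partial g_{kl}}{\partial x_{ki}}\Big|\,|z_{ki}| .
\]
Thus $\|\hat y_{kl}-\tilde y_{kl}\|_2$ is bounded by the convolution of $Ce_k$ with a probability density. Young's inequality gives $\int\|\hat y_{kl}-\tilde y_{kl}\|_2^2\,dt\le C\int e_k^2\,dt$, whatever the value of $\lambda_{kl}$.

The pair $(\tilde x,\tilde y)$ solves Eqs.~(\ref{x})--(\ref{y}) with the stimulus at $\theta$ and with $W$ replaced by $B+\int v\,dt$, where
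\begin{align*}
\beta v_k={}&M_k(t)-M_k(t-1)+F_k(\hat x_k)-F_k(\tilde x_k)\\
&+I_k(\hat x_k,\hat y_k,\hat x_{k-1})-I_k(\tilde x_k,\tilde y_k,\tilde x_{k-1})
+\delta_{k1}\big[H(\psi_1-\theta-\delta)-H(t-\theta)\big].
\end{align*}
The $F$ difference is at most $C(1+\hat x^2+z^2)|z|$, so its $L^2$ norm is at most $Ce_k$. The $I$ difference is bounded by (H1) and the preceding estimates. The two arguments of $H$ differ by at most $\delta|t-\theta|/\log(m-1)\le|t-\theta|/2$. By (H3), the $H$ difference therefore has norm at most $C\delta|t-\theta|e^{-|t-\theta|/2L}/\log m$. With Eq.~(\ref{energy}) we obtain
\begin{equation}\label{cost}
\sum_{k\le m}\sum_j\E\int_0^\infty v_{kj}^2\,dt\le\frac{CN\delta^2}{\beta^2\log m}.
\end{equation}

\subsubsection{Entropy cost}

We use Proposition 1 of Ref.~\cite{Lehec}. If $B$ is a Brownian motion in some filtration and $v$ is adapted and square integrable, then the law of $B+\int v\,dt$ has entropy at most $\frac12\E\int|v|^2dt$ relative to Wiener measure.

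Condition on the initial state and on $H$. Then $v_k(t)$ is determined by the complete noise paths of layers $1,\dots,k-1$ and by $B_k$ up to time $t$. Fix a horizon $T$ and concatenate the increments of $B_1,\dots,B_m$ on $[0,T]$, revealing the complete noise of each layer before starting the next. The result is a Brownian motion in a filtration to which the concatenated $v$ is adapted, so the proposition applies.

The coefficients of Eqs.~(\ref{x})--(\ref{y}) are locally Lipschitz. Hence the solution is a measurable function of the initial state, $H$ and the driving path, and such a function cannot increase relative entropy. Since $\tilde x_m=x_m$, Eq.~(\ref{KL}) follows from Eq.~(\ref{cost}) as $T\to\infty$.

Finally take $\theta=m$ and $\delta=c\beta\sqrt{(\log m)/N}$. By Pinsker's inequality the two laws are at total variation distance at most $\frac12$. Under one of them, any decoder errs by at least $\delta/2$ with probability at least $\frac14$. Thus $\mathcal R_m\ge\delta^2/16$. \qed

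\subsubsection{Proof of the Corollary}

Fix $n$. By Eq.~(\ref{KL}), the distance from $P_m^\theta$ to $n^{-1}\sum_{i<n}P_m^{\theta+i}$ tends to zero. Given $H$, this mixture arises from the unstimulated network by a mixture of Cameron--Martin shifts of the noise in layer 1. The chi-square divergence of the mixed noise from Wiener measure is at most
\[
\frac1{n^2}\sum_{i,l<n}\big(e^{A(i-l)}-1\big),\qquad
A(i)=\beta^{-2}\sum_j\int_{\mathbb R}|H_j(t)H_j(t+i)|\,dt .
\]
Since $H_j\in L^2(\mathbb R)$ almost surely, $A(i)\to0$ as $|i|\to\infty$, and the bound tends to zero as $n\to\infty$. It does not involve $m$ or $\theta$. Total variation is at most the smaller of one and the square root of this bound, so dominated convergence completes the proof. \qed

\section{A multilayer that attains the bound}

Each layer contains a fast and a slow line, labeled $a\in\{\fa,\sw\}$. Each line has a phase oscillator and a relay. The relays carry two fronts that move apart, and the oscillators exchange phases only at the fronts. The interval between the fronts in layer $k$ has length of order $k$. We shall see that the noise of that layer is averaged over this whole interval, so that it contributes $O(1/k)$ to the variance, in units of $\beta^2/N$.

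Spreading a unit flow over a wedge is the classical way to obtain logarithmic resistance in two dimensions \cite{LP}. Signals of different speeds that reflect from one another are familiar from the firing squad problem \cite{Waksman}. The circuit uses the second device to produce the first.

\subsection{The circuit}

Let $\varepsilon=\beta\sqrt{6/N}$, the noise magnitude of a population mean. Fix
\[
(\nu_\fa,\kappa_\fa,\ell_\fa)=(1,\tfrac{13}2,3),\qquad(\nu_\sw,\kappa_\sw,\ell_\sw)=(6,4,1).
\]
Let $\chi$ and $\rho$ be smooth nondecreasing functions that rise from $0$ to $1$ on $[0.49,0.51]$ and $[0,1]$, respectively. Let $\Pi$ be smooth and $2\pi$-periodic, with $\Pi(u)=u$ for $|u|\le2$. A small constant $\omega\in(0,1)$ will be chosen in Sec.~III\,D.

\emph{Relays.} One population on each line, with mean voltage $q_k^a$, obeys
\begin{equation}\label{relay}
dx=\kappa_a^{-1}[\chi(q^a_{k-1})-x]\,dt+\beta\,dW,\qquad
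\kappa_a\dot y^a_k=\chi(q_k^a)-y_k^a .
\end{equation}
Its gate is $r_k^a=\rho(-\kappa_a\log(1-y_k^a)-\ell_a)$, with $r_k^a=1$ if $y_k^a\ge1$.

\emph{Oscillators.} Two further populations on each line are read as real and imaginary parts, with complex mean $Z_k^a$. Their neurons obey $dx=(K_k^a-x)\,dt+\beta\,dW$, componentwise. The function $K_k^a$ of $(Z_k^a,Z^\fa_{k-1},Z^\sw_{k-1},y_k^a)$ is smooth and bounded, with bounded derivatives. When the three moduli lie in $[\frac12,2]$, it equals $Z_k^a/|Z_k^a|+i\Omega_k^aZ_k^a$, where $\phi=\arg Z$ and
\begin{equation}\label{Omega}
\Omega_k^a=\frac{(1-r_k^a)\,\Pi(\phi^\fa_{k-1}-\phi_k^a)+r_k^a\,\Pi(\phi^\sw_{k-1}-\phi_k^a)}{\nu_a}+\frac{5\omega}6\,\mathbf 1\{a=\sw\}.
\end{equation}
Thus each oscillator follows the preceding fast oscillator until its gate opens, and the preceding slow one afterwards.

In the input layer, $q_0^a$ is replaced by $q_1^a$ and $Z_0^a$ by $1$, and the relay neurons receive $H(t-\theta)$. Initially $y=0$, the oscillator neurons have the values $1$ (fast) and $e^{5i\omega}$ (slow), and the relay neurons are independent centered Gaussians of variance $\kappa_a\beta^2/2$. Every neuron has a linear leak and a bounded smooth input. Hence (H1)--(H4) hold with a fixed $L$.

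\subsection{Effects of noise on the fronts}

We omit the label $a$. Equation (\ref{relay}) gives $q_k=y_{k-1}+\xi_k$, where the $\xi_k$ are independent stationary Ornstein--Uhlenbeck processes of variance $\kappa\varepsilon^2/2$. For the input layer, $y_0$ is defined by $\kappa\dot y_0=\chi(y_0+\xi_1)-y_0+\kappa H(t-\theta)$ and $y_0(0)=0$.

We first study an \emph{ideal network}, in which each $\xi_k$ is clipped to $[-0.01,0.01]$. Put $p_k=\chi(y_{k-1}+\xi_k)$. Then $p_1=0$ before $\theta$. Also $p_1=1$ after $\theta+0.01$, because $y_0\ge0.9$ from that time on.

Suppose that $p_k$ passes from $0$ to $1$ within an interval of length at most $\kappa/10$. Then $y_k\le1-e^{-1/10}$ until the end of the interval, and afterwards
\[
y_k(t)=1-e^{-(t-\vartheta_k)/\kappa},\qquad\text{where}\quad
\kappa e^{\vartheta_k/\kappa}=\int_{\mathbb R}[1-p_k(t)]\,e^{t/\kappa}dt .
\]
The time $\vartheta_k$ lies in that interval. It follows that, for all $t\ge0$,
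\[
p_{k+1}(t)=\chi\big(1-e^{-(t-\vartheta_k)/\kappa}+\xi_{k+1}(t)\big).
\]
This function passes from $0$ to $1$ while $(t-\vartheta_k)/\kappa\in[0.65,0.74]$, so the induction continues.

The gates are therefore exactly $r_k^a(t)=\rho(t-\tau_k^a)$, with \emph{fronts} $\tau_k^a=\vartheta_k^a+\ell_a$ that satisfy
\begin{equation}\label{fronts}
\begin{gathered}
\theta+1\le\tau_1^\sw,\qquad \tau_1^\sw+1\le\tau_1^\fa\le\theta+4,\\
\tau^\sw_{k+1}-\tau^\sw_k\in[2,3],\qquad\tau^\fa_{k+1}-\tau^\fa_k\in[4,5].
\end{gathered}
\end{equation}
The increment $\tau_{k+1}-\tau_k$ is a fixed functional of $\xi_{k+1}(\vartheta_k+\cdot)$ on a bounded interval, Lipschitz in the supremum norm. The process $\xi_{k+1}$ is stationary and independent of the earlier layers. Hence the increments are independent, identically distributed on each line, and of variance at most $C\varepsilon^2$. The variables $\tau_1^a-\theta$ are independent of these increments and of each other. Their laws do not depend on $\theta$, and Gronwall's inequality bounds their variances by $C\varepsilon^2$.

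\subsection{Effects of noise on the phases}

As long as all moduli $R=|Z|$ lie in $[\frac12,2]$, It\^o's formula gives
\begin{equation}\label{polar}
dR=\Big(1-R+\frac{\varepsilon^2}{2R}\Big)dt+\varepsilon\,dB',\qquad
d\phi=\Omega\,dt+\frac\varepsilon R\,dB .
\end{equation}
Here $B'$ and $B$ are the radial and angular components of the noise, defined for all times with any convention at $Z=0$. By L\'evy's characterization they are independent Brownian motions, independent also of the relay noise. Phases are lifted continuously to $\mathbb R$ from their initial values $0$ and $5\omega$.

In the ideal network we replace $R$ by $\max(R,\frac12)$ in the denominators of Eq.~(\ref{polar}), and $\Pi$ by the identity. Given the fronts and the moduli, the phase equations are then linear with Gaussian noise. We solve them by a backward random walk, as is standard for averaging dynamics (see, e.g., Ref.~\cite{Chatterjee}).

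A state $X=(k,t,a)$ consists of a layer, a time and a line. From $X_k=(k,T_k,a_k)$ the walker moves to layer $k-1$ by the rule
\begin{equation}\label{walk}
T_{k-1}=T_k-\nu_{a_k}E_k,\qquad
a_{k-1}=\sw\ \text{ with probability }\ \rho(T_{k-1}-\tau_k^{a_k}),
\end{equation}
where the $E_k$ are independent exponential variables of mean one. It stops in layer $0$. For a start at $X$ and fixed fronts, define
\[
h(X)=\E T_0,\qquad
\mu^X_{i,a}(s)=\PP(a_i=a,\ T_{i-1}<s\le T_i),\qquad
\|\mu\|^2=\sum_{i,a}\int\mu_{i,a}^2\,ds .
\]

If $n$ is the expected number of steps made on the slow line, then $t-h(X)=k+5n$, and the expected time spent on that line is $6n$. The initial phases form the stationary noiseless solution with closed gates, so they may be continued to negative times. Duhamel's formula now gives
\begin{equation}\label{rep}
\phi_k^a(t)=\omega\,[t-k-h(X)]+\varepsilon\sum_{i,a'}\int_0^t\frac{\mu^X_{i,a'}(s)}{\max(R_i^{a'}(s),\frac12)}\,dB_i^{a'}(s).
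\end{equation}

Let $D(X)$ be the signed distance of the walker from the front of its own line:
\[
D(k,t,\fa)=\tau_k^\fa-t,\qquad D(k,t,\sw)=t-\tau_k^\sw .
\]
Let $\bar\mu$ and $\bar h$ be the averages of $\mu^X$ and $h(X)$ over $X=(m,t,\fa)$, with $t$ uniform in $[\tau_m^\sw,\tau_m^\sw+m]$.

\begin{lemma}
Let $X=(k,t,a)$ and $X'=(k-1,t,a')$, where either $a'=a$ or $D(X)\le2$. For all fronts satisfying Eq.~(\ref{fronts}),
\begin{equation}\label{L1}
\|\mu^X-\mu^{X'}\|+|h(X)-h(X')|\le C .
\end{equation}
For the random fronts of the ideal network,
\begin{align}
\E\|\bar\mu\|^2&\le C\log m,\label{L2}\\
\operatorname{Var}\bar h&\le C\varepsilon^2\log m.\label{L3}
\end{align}
The constants do not depend on $\omega$.
\end{lemma}

The proof is given in the Appendix.

\subsection{Proof of Theorem \ref{upper}}

The number $h_*=\E\bar h-\theta$ does not depend on $\theta$. Take the decoder
\begin{equation}\label{decoder}
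\hat\theta=\frac1m\int_{\tau_m^\sw}^{\tau_m^\sw+m}\Big[t-m-\frac{\phi_m^\fa(t)}\omega\Big]dt-h_*,
\end{equation}
projected onto $[0,2m]$. Here $\tau_m^\sw$ is read off as the first time at which $y_m^\sw=\frac12$, plus $1-\kappa_\sw\log2$. Since $y_m^\sw$ is a filter of $\chi(q_m^\sw)$, the decoder uses only the voltages of layer $m$. If the expression is undefined, put $\hat\theta=0$.

In the ideal network, Eqs.~(\ref{rep}), (\ref{L2}) and (\ref{L3}) give
\begin{equation}\label{ideal}
\E(\hat\theta-\theta)^2\le\operatorname{Var}\bar h+4\varepsilon^2\omega^{-2}\,\E\|\bar\mu\|^2\le C\omega^{-2}\varepsilon^2\log m .
\end{equation}
Only times up to $10m$ are used.

Call a phase difference in Eq.~(\ref{Omega}) \emph{active} when its weight is nonzero. Consider the event that, in the first $m$ layers and up to time $10m$, no $\xi$ is clipped, every ideal modulus is within $\frac14$ of one, and every active ideal difference is at most one in magnitude. By pathwise uniqueness up to the first violation, the true and ideal networks coincide on this event.

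The hypothesis on $N$ makes $\varepsilon$ small. Each $|R-1|$ is at most $\varepsilon^2$ plus the magnitude of an Ornstein--Uhlenbeck process of size $\varepsilon$. Gaussian tails show that the first two conditions fail with probability at most $Cm^2e^{-c/\varepsilon^2}$.

For the third, take a time grid of spacing $0.01$. Equation (\ref{L1}) applies at a grid time to every difference that is active during the following grid interval. By Eq.~(\ref{rep}), such a difference is conditionally Gaussian, with mean at most $C\omega$ in magnitude and variance at most $C\varepsilon^2$. Fix $\omega$ so that $C\omega\le\frac14$. Except with probability $Cm^2e^{-c/\varepsilon^2}$, all these grid values are at most $\frac12$ in magnitude, and the martingale part of each phase moves by at most $0.1$ in each grid interval. Before the first violation $|\Omega|\le2$, so every active difference is at most $0.5+2(0.02+0.1)<1$ in magnitude. Hence no violation occurs.

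The exceptional event adds at most $(2m)^2Cm^2e^{-c/\varepsilon^2}$ to the error. This is at most $C\varepsilon^2$ when $\varepsilon^{-2}$ exceeds a large multiple of $\log m$. Together with Eq.~(\ref{ideal}), it proves the theorem. \qed

\section{Conclusions and Discussions}

We first compare Theorem \ref{upper} with single-spike propagation, by the usual argument of phase reduction. Consider the noiseless FN network of Ref.~\cite{Hasegawa}, at equilibrium until an input without jitter arrives. All neurons of layer $k$ receive the same feedforward current $I_k^0(t)$. Suppose that layer $m$ crosses the threshold with positive slope.

To first order, extra currents $\zeta_{kj}$ shift the mean crossing time by $\sum_{k,j}\int G_{kj}\zeta_{kj}\,dt$, for certain response functions $G_{kj}$. Delaying the current into layer $k$ delays the output by the same amount, so $\sum_j\int G_{kj}\dot I^0_k\,dt=-1$. By the Cauchy--Schwarz inequality, the variance of the linear response to the noise is
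\begin{equation}\label{linear}
\beta^2\sum_{k,j}\int G_{kj}^2\,dt\ \ge\ \frac{\beta^2}N\sum_{k=2}^m\Big(\int(\dot I_k^0)^2dt\Big)^{-1}.
\end{equation}
If the integrals on the right are bounded in $k$, as they are for a propagating spike of fixed shape, the variance grows at least linearly in $m$.

For exchangeable neurons, the variance of the layer-averaged firing time is
\[
\sigma_{Om}^2\Big[\frac1N+\Big(1-\frac1N\Big)s_{Om}\Big]\le\sigma_{Om}^2 .
\]
Equation (\ref{linear}) thus excludes a finite limit of $\sigma_{Om}$ at leading order in the noise. The saturation found in Ref.~\cite{Hasegawa} is presumably caused by dropping the correlations between distant layers, to which that paper also attributes its growing discrepancy with simulations. Theorem \ref{lower} shows that no change of design within (H1)--(H4) restores the fixed point. If the mean latency does not depend on $\theta$, then $\sup_\theta\sigma_{Om}^2\ge c\beta^2(\log m)/N$. There is no conflict with Ref.~\cite{Diesmann}, which concerns the spread of spikes within one trial.

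Within the class (H1)--(H4), our results may be summarized as follows.

\noindent(a) A network of fixed width loses all trace of a brief stimulus at great depth, if the noise has acted for a time at least $m$ before the stimulus.

\noindent(b) For a strong input pulse and large $m$, the least width that gives a root-mean-square error $\sigma\le1$ at depth $m$ is of order $\beta^2\sigma^{-2}\log m$.

\noindent(c) Copies of one layer attain this order. Tuning each layer separately, or supplying noiseless memory of any duration through Eq.~(\ref{y}), gains at most a constant factor.

The construction has limitations. The decoder averages over a time proportional to $m$ and follows the phase from the start of the run. We do not claim that any single cycle has the accuracy of Theorem \ref{upper}. The phase coupling is exactly linear for small differences, and we do not know whether generic couplings can attain the logarithmic law. For $N<C\beta^2\log m$ we have proved only the lower bound.

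\appendix

\section{Derivation of Eqs. (\ref{L1})--(\ref{L3})}

Shift time so that $\theta=0$. Unless stated otherwise, the fronts are fixed and satisfy Eq.~(\ref{fronts}). The \emph{window} $J_k=[\tau_k^\sw,\tau_k^\fa]$ has length at least $k$ and lies in $[2k-1,5k]$. Put $\tau_0^a=0$ and $J_0=\{0\}$.

Write $\dist X$ for the distance from $t$ to $J_k$, and $d(X,X')=|k-k'|+|t-t'|$. A \emph{switch} is a change of line. A \emph{flight} lasts until the next switch or until layer $0$, where the line is immaterial. The \emph{free} walk never switches.

Let $\Gamma_l$ be a sum of $l$ unit exponentials and $\gamma_l$ its density. The density is unimodal, and for $l\ge2$
\begin{equation}\label{gamma}
\gamma_l'=\gamma_{l-1}-\gamma_l,\qquad
\sup\gamma_l+\int|\gamma_l'|\le Cl^{-1/2},\qquad
\int|\gamma_l'|^2\le Cl^{-3/2}.
\end{equation}

\subsection{Elementary properties of the walk}

By Eq.~(\ref{walk}), the new line is certainly $\fa$ if $T_{k-1}\le\tau_k^{a_k}$, and certainly $\sw$ if $T_{k-1}\ge\tau_k^{a_k}+1$. In particular $D\ge-6$ after every step into a positive layer. Between positive layers, a free step changes $D$ by an amount in $[E-5,E-4]$ on the fast line and in $[2-6E,3-6E]$ on the slow line.

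\emph{(i) Length of a flight.} The increments of $D$ have mean at most $-3$. By Chernoff's bound, a flight from $X$ lasts more than $n$ steps with probability at most $Ce^{c(D(X)-n)}$. Its end state $Y$ thus satisfies $\E d(X,Y)\le C(1+D(X)_+)$, and $\E d(X,Y)^2\le C$ if $D(X)$ is bounded above by a constant.

If $D(X)\ge-6$, then also $\E[\dist Y;\ Y\text{ not in layer }0]\le C$. Indeed, the overshoot beyond the front is bounded on the fast line. On the slow line it is at most a constant plus an exponential variable, by lack of memory.

\emph{(ii) Parallel flights.} Flights from states $X,X'$ on the same line can be coupled so that $\E d(Y,Y')\le C(1+d)$, where $d=d(X,X')$. Use the same exponential for the $n$th step of both. Their distance stays equal to $d$ until one flight ends. The other walker then has $D\le C(1+d)$ or is within $d$ layers of layer $0$, and (i) applies.

\emph{(iii) Confinement.} For a start at $X$ and any lower layer $i$,
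\begin{equation}\label{conf}
\PP(\dist X_i>\dist X+u)\le Ce^{-cu},\qquad |h(X)|\le C(1+\dist X).
\end{equation}
To see this, let $j\ge i$ be the lowest layer with $T_j\ge\tau_j^\sw$, or the starting layer if there is none. The walker is on the fast line in all layers strictly between $i$ and $j$. If $j>i$, it follows that
\[
\tau_i^\sw-T_i\le\dist X+6E_j+\sum_{i<l<j}(E_l-2).
\]
Using instead the lowest layer $j\ge i$ with $T_j\le\tau_j^\fa+6$ gives
\[
T_i-\tau_i^\fa\le\dist X+11+\sum_{i<l<j}(5-6E_l).
\]
Both sums have negative drift. Chernoff's bound, summed over $j$, proves the first assertion. The second is its consequence for $i=0$.

\emph{(iv) Number of switches.} Suppose that the walker switches to the fast line on leaving layer $i$. Then $T_{i-1}\le\tau_i^\sw+1\le\tau_i^\fa-(i-1)$. Its time decreases, and the front moves by at most five per layer, so the next switch needs at least $(i-1)/5$ steps. Hence there are at most $C$ switches between layers $2k$ and $k$, on every path.

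\emph{(v) Clear states.} Call a state in layer $k$ \emph{clear} if $D\ge k/2$. Every state just after a switch is clear, provided that $k\ge8$. Let $X$ be clear and in a large layer $k$. Let $X'$ be clear and on the same line, with $d=d(X,X')\le\sqrt k$. Put $k_1=\lfloor19k/20\rfloor$.

Since $D$ decreases by at most five per step on average, Chernoff's bound shows that neither walker switches before reaching layer $k_1$, except with probability $Ce^{-ck}$. By Eq.~(\ref{gamma}), their laws in layer $k_1$ are then at total variation distance at most $C(1+d)/\sqrt k$.

\subsection{Derivation of Eq. (\ref{L1})}

Put $Q(X)=(\mu^X,h(X))$, with norm $\|\mu\|+|h|$. We first prove that, for states on the same line,
\begin{equation}\label{lip}
\|Q(X)-Q(X')\|\le C\big(1+d(X,X')\big).
\end{equation}

Let $Q_0$ be the corresponding pair for the free walk. Its mean exit time is $t-\nu_ak$, and its occupation probability in layer $i$ is $\gamma_{k-i+1}((t-s)/\nu_a)$. By Eq.~(\ref{gamma}), a shift of at most one unit in $t$ or $k$ changes $Q_0$ by at most $C$. So $Q_0$ satisfies Eq.~(\ref{lip}). The strong Markov property gives
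\begin{equation}\label{flight}
Q(X)-Q_0(X)=\E[Q(Y)-Q_0(\bar Y)],
\end{equation}
where $Y$ ends the flight and $\bar Y$ is the same point on the old line. By (ii), it suffices to prove Eq.~(\ref{lip}) when $X$ and $X'$ are themselves ends of flights.

Consider the $\mu$ component, with $k$ the layer of $X$. We always have $\|\mu^X\|^2\le6k$, because $\mu\le1$ and each layer carries mass at most six. This settles the cases in which $k$ is bounded or $d>\sqrt k$. Otherwise (v) applies. Above layer $k_1$, the occupation functions agree with the free ones up to an exponentially small error, so they differ by at most $C(1+d)$. In the remaining layers they differ by at most $C(1+d)k^{-1/2}\sqrt{6k}$.

For the $h$ component, apply Eq.~(\ref{flight}) and (ii) once more. Let $\Psi(k,t)$ be $t$ minus the nearest point of $J_k$. This function is Lipschitz, and it equals $h$ in layer $0$. The new flights are empty or start with $D\ge-6$, so (i) and Eq.~(\ref{conf}) give $\E|h(Y)-\Psi(Y)|\le C$. Therefore $|\E h(Y)-\E h(Y')|\le C+C\,\E d(Y,Y')$, and Eq.~(\ref{lip}) follows.

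It remains to treat $a'\ne a$ with $D(X)\le2$. By (i), the occupation during the first flight from $X$ has bounded norm, and the flight ends on line $a'$ with $\E d(Y,X')\le C$. Equation (\ref{lip}), applied to $Y$ and $X'$, gives Eq.~(\ref{L1}).

\subsection{Derivation of Eq. (\ref{L2})}

Start the walker as in the definition of $\bar\mu$. We show that, on average over the fronts, it is spread evenly across the window.

\subsubsection{An almost conserved angle}

Let $\alpha_a$ be the mean increment of the front $\tau^a$, and let $\eta_i=\max_a|\tau_i^a-\alpha_ai|$. Put
\[
\Xi_k=1+\sqrt k\sum_{n\ge0}\frac1{2^nk}\max_{i\le\min(2^{n+1}k,m)}\eta_i .
\]
The front increments are independent and bounded, so Doob's inequality gives $\E\Xi_k\le C$.

For $k<t<6k$ define
\[
\Theta(k,t,\fa)=\log(t-k),\qquad
\Theta(k,t,\sw)=\log(6k-t)-\log\frac{6-\alpha_\fa}{\alpha_\fa-1}.
\]
The two expressions agree at $t=\alpha_\fa k$. At $t=\alpha_\sw k$ they differ by
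\[
\Lambda=\log\frac{(6-\alpha_\sw)(\alpha_\fa-1)}{(6-\alpha_\fa)(\alpha_\sw-1)}\in\big[\log\tfrac94,\ \log16\big].
\]
We regard $\Theta$ modulo $\Lambda$. It is the analog of the logarithmic coordinate for light between uniformly moving mirrors \cite{Moore}. The initial angle $\Theta(X_m)$ has a density bounded by $C$.

Let $k$ be large. By Eq.~(\ref{conf}), except with probability $C/k$, we have $\dist X_i\le\sqrt i$ for all $i\ge k$. On this event $1.5i\le T_i\le5.5i$, and each switch occurs within $\sqrt i+C$ of the corresponding front. Taylor's formula gives, modulo $\Lambda$,
\[
\Theta(X_{i-1})-\Theta(X_i)=-\frac{\nu_{a_i}(E_i-1)}{T_i-\nu_{a_i}i}
+O\Big(\frac{(E_i-1)^2}{i^2}\Big)+\mathbf 1\{\text{switch}\}\,O\Big(\frac{\sqrt i+\eta_i}i\Big).
\]
Sum over $i>k$. The first terms, multiplied by $\mathbf 1\{1.5i\le T_i\le5.5i\}$, form a martingale of $L^2$ norm at most $C/\sqrt k$. The second terms have total $L^2$ norm at most $C/k$. By (iv), the third terms add up to at most $C\Xi_k/\sqrt k$. These bounds hold for each starting time.

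An interval $U$ of length $\sqrt k$, intersected with $[1.5k,5.5k]$, corresponds to two arcs of length at most $C/\sqrt k$. Apply Chebyshev's inequality for each initial angle, and integrate against its bounded density. The result is
\begin{equation}\label{coarse}
\PP(T_k\in U)\le\frac C{\sqrt k}+C\int_0^\infty\min\Big(1,\frac{\Xi_k^2}{ku^2}\Big)du\le\frac{C\Xi_k}{\sqrt k}.
\end{equation}

\subsubsection{Switches increase densities by a bounded factor}

Suppose that a subprobability law in layer $k'\in[k,2k]$ is supported on $\{D\ge-6\}$ and has density at most $A$ on each line. We claim that its image in layer $k$ has density at most $CA$.

Let $A_n$ bound the density, in all intermediate layers, of walkers that have switched exactly $n$ times. Free steps are convolutions, so we may take $A_0=A$. Since $D\ge-6$ before each step, the density of walkers that make their next switch on leaving layer $i$ and line $a$ at time $t$ is at most $CA_ne^{-|t-\tau_i^a|/6}$. With $a'$ the other line, the resulting density at $(j,t,a')$ is at most
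\[
CA_n\sum_{l\ge0}\E\exp\big(-|t+\nu_{a'}\Gamma_l-\tau^a_{j+l+1}|/6\big).
\]
The sequence inside the absolute value has independent increments. They are at least $6E-5$ if $a=\fa$, and at most $E-2$ if $a=\sw$. By the Markov property and Chernoff's bound, the sequence makes a bounded expected number of visits to any unit interval. Thus we may take $A_{n+1}=CA_n$, and (iv) proves the claim.

\subsubsection{Pointwise bound}

A density bound $A$ for $X_k$ gives $\bar\mu_{k,a}\le6A$. For $k\ge m/2$, the initial density $1/m$ and the claim therefore give $\bar\mu_{k,a}\le C/m$.

For large $k<m/2$, put $l=\lfloor k/50\rfloor$. Consider the two stages $k+2l\to k+l$ and $k+l\to k$. By (v), the probability of a switch in both is at most $Ce^{-ck}$, which also bounds the contribution of such paths to $\bar\mu_{k,a}$.

A stage without a switch convolves the law with a unimodal density of height at most $C/\sqrt k$. By Eq.~(\ref{coarse}), paths with no switch in the second stage have density at most $C\Xi_{k+l}/k$ in layer $k$. Paths with no switch in the first stage have density at most $C\Xi_{k+2l}/k$ in layer $k+l$, and by the claim also in layer $k$.

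Averaging over the fronts gives $\E\sup_{a,s}\bar\mu_{k,a}(s)\le C/k$, which is trivial for bounded $k$. Each layer carries mass at most six, so $\E\|\bar\mu\|^2\le C\sum_{k\le m}1/k$. This is Eq.~(\ref{L2}).

\subsection{Derivation of Eq. (\ref{L3})}

We first show that, if $|t-\tau_k^a|\le7$ for one of the fronts, then
\begin{equation}\label{lines}
|h(k,t,\sw)-h(k,t,\fa)|\le\frac C{\sqrt{k+1}} .
\end{equation}
By Eq.~(\ref{conf}) we may assume that $k$ is large. Let $X$ be the state at $(k,t)$ on the other line $a'$; it is clear. Let $Y$ end the flight from $(k,t,a)$, so that $h(k,t,a)=\E h(Y)$. By (i), $d=d(X,Y)$ has a bounded second moment.

If $d>\sqrt k$, Eq.~(\ref{conf}) gives $|h(X)-h(Y)|\le C(1+d)^2/\sqrt k$. If $d\le\sqrt k$, apply (v). Free walkers on line $a'$ move away from the front $\tau^a$ at mean speed at least one. Hence both walkers have $\dist X_{k_1}\le6$, except with probability $Ce^{-ck}$. On such states $h$ is bounded. The exceptional states contribute an exponentially small amount, by Eq.~(\ref{conf}) and the Cauchy--Schwarz inequality. The total variation bound in (v) then gives $|h(X)-h(Y)|\le C(1+d)/\sqrt k$. Averaging over $Y$ proves Eq.~(\ref{lines}).

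Now add $\delta$, with $|\delta|\le1$, to one front in all layers $i\ge j$. Suppose that the new fronts $\tilde\tau$ also satisfy Eq.~(\ref{fronts}), and mark their quantities by a tilde. Telescoping the transition operators gives
\begin{align*}
\tilde h(X)-h(X)=\tilde\E\sum_{i\ge j}&\big[\rho(T_{i-1}-\tilde\tau_i^{a_i})-\rho(T_{i-1}-\tau_i^{a_i})\big]\\
&\times\big[h(i-1,T_{i-1},\sw)-h(i-1,T_{i-1},\fa)\big].
\end{align*}
The first bracket is at most $C|\delta|$ in magnitude. It vanishes unless $T_{i-1}$ is within two of both $\tau_i^{a_i}$ and $\tilde\tau_i^{a_i}$, and then the second bracket is at most $C/\sqrt i$ by Eq.~(\ref{lines}). By (i), each flight contains a bounded expected number of such steps. By (iv), so does each dyadic range of layers. Summing over the ranges gives $|\tilde h(X)-h(X)|\le C|\delta|/\sqrt j$.

The interval of starting times in $\bar h$ may also move by $\delta$. By Eq.~(\ref{conf}), this changes the average by at most $C|\delta|/m$. Altogether, $\bar h$ changes by at most $C|\delta|/\sqrt j$.

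The fronts are functions of the independent variables $\tau_1^a$ and $\tau_j^a-\tau_{j-1}^a$, each of variance at most $C\varepsilon^2$. Resampling the variable of index $j$ is a change of the kind just considered. The Efron--Stein inequality \cite{ES} bounds the variance of a function of independent variables by half the sum of the mean-square changes under such resampling. Therefore
\[
\operatorname{Var}\bar h\le C\varepsilon^2\sum_{j\le m}\frac1j\le C\varepsilon^2\log m ,
\]
which is Eq.~(\ref{L3}). \qed

\end{document}
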